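# The Best Convergence Rate of the Super-Radius Kernel Density Estimator over All Choices of Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The super-radius based kernel density estimator of Oyang et al. gives each of $n$ sampling instances in $\mathbf R^m$ its own bandwidth. It was motivated by a pointwise mean square error of order $n^{-2/3}$, which holds in every dimension under a condition at the point of interest. This article determines how small the integrated mean square error (IMSE) can be when the $n$ bandwidths are arbitrary functions of the data. For $m\ge5$ and every density, even an oracle has an error of larger order than $n^{-4/m}$. Conversely, the bandwidths can be tuned jointly so that they cancel the sampling noise, which gives the rate $n^{-\min(1,4/m)+\varepsilon}$ for every finite Gaussian mixture. Over compactly supported densities of Hölder smoothness $\beta>2$, the best worst-case exponent is exactly $\min\{2\beta/(2\beta+m),\,5/(m+2),\,4/m\}$. Thus an IMSE of $O(n^{-2/3})$ is attainable for all sufficiently smooth compactly supported densities if $m\le5$, and for no density at all if $m\ge6$.

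**Keyterms:** kernel density estimation, variable bandwidth, lower bound, curse of dimensionality

## I. Introduction

Kernel density estimators with one bandwidth per sampling instance have been in use since the work of Breiman, Meisel and Purcell [2]. Oyang et al. [1] proposed such an estimator for machine learning, the super-radius based kernel density estimator (SRKDE). For independent instances $s_1,\dots,s_n$ from a density $f$ on $\mathbf R^m$, it has the form

$$\hat f_{\mathbf h}(v)=\frac1n\sum_{i=1}^nK_{h_i}(v-s_i),\qquad K_h(x)=\frac{c_K}{h^{m}}\exp\Big(-\frac{|x|^{2m}}{2h^{2m}}\Big),\tag{1}$$

where $c_K=\sqrt2\,\Gamma(m/2+1)\pi^{-(m+1)/2}$ and $h_i^m$ is the parameter $\sigma_i$ of [1]. With equal bandwidths, they obtained a mean square error of $O(n^{-2/3})$ at any point $v$ for which $|s_1-v|^m$ has an analytic density on $[0,\infty)$. Their other criterion, the integrated mean square error (IMSE), was not analyzed, and neither was the effect of unequal bandwidths.

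Unequal bandwidths are known to help locally. Abramson's square root law [3] removes the leading bias term, and Jones, McKay and Hu [4] removed the next one. For data-driven versions, Giné and Sang [5] proved the squared uniform rates $(\log n/n)^{8/(m+8)}$ and, for $m=1$, $(\log n/n)^{12/13}$. These rates hold on bounded sets where $f$ is bounded away from zero. Terrell and Scott [6] and Hall [7] showed that the tails of $f$ can destroy the advantage of the square root law. All of these rates concern particular rules. For the different family in which the bandwidth depends on $v$, Devroye and Lugosi [8] showed that no rule can always compete with the oracle. We know of no earlier work that determines the best IMSE of (1) over all rules.

In this article, no restriction is placed on $\mathbf h=(h_1,\dots,h_n)$. With $\|\cdot\|$ denoting the norm of $L^2(\mathbf R^m)$, we study the oracle error

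$$\mathcal E_n(f)=\inf_{\mathbf h\in(0,\infty)^n}\|\hat f_{\mathbf h}-f\|^2 .$$

Its expectation is a lower bound for the IMSE of every rule. The main results are as follows.

1. If $m\ge5$, then $n^{4/m}\mathcal E_n(f)\to\infty$ in probability for **every** density $f$ (Theorem 4).
2. The exponent $4/m$ is sharp, and data-driven bandwidths approach it for every finite Gaussian mixture (Theorems 6 and 8). The bandwidths must interact to do so. For $m\ge5$, no rule of the form $h_i=H_n(s_i)$ improves on the fixed-bandwidth rate $n^{-4/(m+4)}$ for any density (Theorem 2).
3. Zeros of $f$ create a second obstruction, of order $n^{-5/(m+2)}$ (Theorem 5). Together with the classical minimax bound, the two obstructions determine the best exponent on the Hölder classes (Theorem 8).

Section II proves the lower bounds and constructs the bandwidths. Section III derives the rates of data-driven rules, and Section IV concludes.

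## II. The Lower Bounds and the Proposed Bandwidths

We first show that wide kernels create a bias that cannot be cancelled, and that narrow kernels cannot add up to a flat function. We then construct bandwidths for which the noise cancels.

Throughout, $K=K_1$, and $f\in L^2$, since the error is infinite otherwise. The letters $c,C$ denote positive constants independent of $n$ and $\mathbf h$, and $a\asymp b$ means $cb\le a\le Cb$. The Hardy–Littlewood maximal function satisfies $\|\mathcal Mg\|\le C\|g\|$ and $|K_h*g|\le\mathcal Mg$ [9]. The infimum defining $\mathcal E_n(f)$ can be taken over rational vectors, so it is measurable. Letting all $h_i\to\infty$ shows that $\mathcal E_n(f)\le\|f\|^2$.

Our test function is $\phi(x)=(1+|x|^2)^{1-m/2}$, a smoothed Green's function, which belongs to $L^2$ when $m\ge5$. Square summability of the Green's function marks the same threshold for the divisible sandpile [10], where random masses are also flattened by symmetric spreading.

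**Theorem 1:** Let $m\ge5$ and $Z_n=\frac1n\sum_i\phi(s_i)-\int\phi f$, so that $EZ_n=0$ and $EZ_n^2\le1/n$. For all $\mathbf h$,

$$\|\phi\|\,\|\hat f_{\mathbf h}-f\|\ \ge\ \frac cn\sum_{i=1}^n\frac{\min(h_i,1)^2}{(1+|s_i|)^{m+2}}-Z_n,\tag{2}$$

where $c$ depends only on $m$.

**Proof:** We have $\Delta\phi=-m(m-2)(1+|x|^2)^{-1-m/2}<0$. Let $S(s,r)$ be the mean of $\phi$ over the sphere with center $s$ and radius $r$. By the divergence theorem, $\partial_rS$ equals $r/m$ times the mean of $\Delta\phi$ over the ball $B(s,r)$. Hence

$$\phi(s)-S(s,r)\ge c(1+|s|)^{-m-2}\min(r,1)^2 .$$

Put $r=h|Y|$, where $Y$ has density $K$, and take expectations. This gives

$$\phi(s)-K_h*\phi(s)\ge c(1+|s|)^{-m-2}\min(h,1)^2 .$$

Finally, $\int\phi\,(f-\hat f_{\mathbf h})=\frac1n\sum_i(\phi-K_{h_i}*\phi)(s_i)-Z_n$, and the Cauchy–Schwarz inequality gives (2). □

Theorem 1 already limits the familiar rules. Part (a) below covers the ideal versions of the rules in [3–5] that have the form (1). Part (b) covers the rule proposed in [1].

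**Theorem 2:** Let $m\ge5$ and fix $f$. The following hold for all large $n$.

(a) If $h_i=H_n(s_i)$ for a nonrandom function $H_n$, which may depend on $f$, then the IMSE is at least $cn^{-4/(m+4)}$.

(b) Let $R_k(s_i)$ be the distance from $s_i$ to its $k$-th nearest neighbor, where $1\le k<n$. If $h_i^m=b_nR_k(s_i)^m/k$ with $b_n\asymp n^{2/3}$, then the IMSE is at least $cn^{-4/(3m)}$.

**Proof:** In both cases the pairs $(s_i,h_i)$ are identically distributed. Choose a ball that contains $s_1$ with probability at least $3/4$. Taking expectations in (2) shows that, for $h\le1$,

$$P(h_1\ge h)\ge1/2\quad\Longrightarrow\quad \mathrm{IMSE}\ge ch^4.\tag{3}$$

(a) Put $h=n^{-1/(m+4)}$. We may assume $\|E\hat f_{\mathbf h}-f\|\le1$. If (3) does not apply, then the integrated variance is

$$n^{-1}\big(\|K\|^2Eh_1^{-m}-\|E\hat f_{\mathbf h}\|^2\big)\ge cn^{-1}h^{-m}=ch^4 .$$

(b) Markov's inequality for the number of instances in a ball gives

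$$P\big(R_k(s_1)^m\le ak/n\mid s_1\big)\le Ca\,\mathcal Mf(s_1).$$

Since $\mathcal Mf$ is finite almost everywhere, the unconditional probability is at most $1/2$ for a small constant $a$. Thus (3) applies with $h=cn^{-1/(3m)}$. □

For arbitrary bandwidths, positivity gives $\|\hat f_{\mathbf h}\|^2\ge n^{-2}\|K\|^2\sum_ih_i^{-m}$. So if $\|\hat f_{\mathbf h}-f\|\le1$, then three quarters of the bandwidths exceed $cn^{-1/m}$. By (2), $\mathcal E_n(f)\ge cn^{-4/m}$ with probability tending to one. This argument applies to any radial probability density $K\in L^2$.

For $m=6$, however, this bound is exactly $cn^{-2/3}$. To decide that case we need a rigidity property of the super-radius kernel. It is related to the fact that translates of a Gaussian cannot add up to a constant [11], but here the bandwidths may differ. A *kernel sum* is a finite sum $F=\sum_jK_{h_j}(\cdot-x_j)$.

**Theorem 3:** Let $m\ge2$ and $A>0$. There are $R,\varepsilon>0$ with the following property. If a kernel sum $F$ has a term with center $0$ and bandwidth at most $A$, then

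$$\int_{B(0,R)}(F-b)^2\ge\varepsilon\qquad\text{for all }b\in[0,A].$$

**Proof:** We extend $K_h$ to an entire function on $\mathbf C^m$ by replacing $|x|^2$ with $z\cdot z=\sum_l z_l^2$. We shall find complex points at which the narrowest kernel dominates the others.

*Step 1: growth of one kernel.* For real $x$ and $y>0$,

$$|K_h(x+\mathrm iye_1)|=c_Kh^{-m}\exp\big((y/h)^{2m}\Phi(x/y)\big).\tag{4}$$

Here $\Phi(u)=-\frac12\operatorname{Re}w^m$, with $u=(u_1,u')$ and $w=(u_1+\mathrm i)^2+|u'|^2$. Since $\Phi(u)\sim-|u|^{2m}/2$ at infinity, $\Phi$ has a maximum $\Phi_0$. Let $U$ be the set of maximizers.

Where $u'\neq0$, the map $u\mapsto w$ is open, and $\operatorname{Re}w^m$ has no local extremum in $w$. Therefore $U\subset\mathbf Re_1$ and $\Phi_0>\Phi(e_2)=0$. At $te_1\in U$ we have $\operatorname{Re}(t+\mathrm i)^{2m-1}=0$, so $U$ is finite. The Hessian there is

$$-m\operatorname{Re}(t+\mathrm i)^{2m-2}\operatorname{diag}(2m-1,1,\dots,1).$$

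It is nonsingular, since otherwise $t+\mathrm i$ would be a quotient of two purely imaginary numbers. Consequently,

$$\Phi(u)\le\Phi_0-c\operatorname{dist}(u,U)^2\qquad(u\in\mathbf R^m).\tag{5}$$

*Step 2: a minimal counterexample.* Call $h\ge0$ admissible if some kernel sums $F_k$ converge in $L^2_{\rm loc}$ to a constant in $[0,A]$ and have terms centered at $0$ whose bandwidths tend to $h$. If the theorem fails, an admissible number exists. The admissible numbers form a closed set by a diagonal argument. This set omits $0$, because $\int_{B(0,1)}K_h^2\to\infty$ as $h\to0$.

Take a sequence for the least admissible number $h_*$, and replace $F_k$ by the kernel sum $h_*^mF_k(h_*\,\cdot)$. Then $F_k\to b$ for a constant $b$, and the distinguished bandwidth tends to $1$. We suppress the index $k$ on centers and bandwidths. Bounded translations preserve convergence to a constant, so minimality gives

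$$\liminf_k\ \min\{h_j:|x_j|\le r\}\ge1\qquad\text{for every }r.\tag{6}$$

If $h\ge1/2$, then $K_h\ge ch^{-m}$ on $B(0,1/2)$. Integrating $F_k$ over $B(x,r+1)$ therefore gives

$$\limsup_k\sum_{x_j\in B(x,r)}h_j^{-m}\le Cr^m\qquad(x\in\mathbf R^m,\ r\ge1).\tag{7}$$

Along a subsequence, the counting measures of the pairs $(x_j,h_j)$ converge vaguely on $\mathbf R^m\times(0,\infty)$ to a locally finite counting measure $\pi$. It is supported in $\{h\ge1\}$, has an atom at $(0,1)$, and satisfies $\pi(B(x,1)\times[1,2])\le C$ for all $x$.

*Step 3: distant terms.* Fix $\Lambda\ge4^m$ with $U\subset B(0,\Lambda)$. If $x,v$ are real, $|v|\le y$ and $|x|\ge\Lambda y$, then

$$\operatorname{Re}\big((x+\mathrm iv)\cdot(x+\mathrm iv)\big)^m\ge|x|^{2m}-\Lambda y|x|^{2m-1}\ge(|x|-\Lambda y)^{2m}.$$

Let $y\ge1$, $|\operatorname{Re}z|\le\Lambda y$ and $|\operatorname{Im}z|\le y$. Call a term *distant* if $|x_j|\ge5\Lambda y$. For such a term, $|K_{h_j}(z-x_j)|\le K_{h_j}(x'-x_j)$ at every real $x'$ with $|x'-x_j|\le|x_j|-2\Lambda y$. These $x'$ include a ball of radius $\Lambda y$ inside $B(0,4\Lambda y)$. Hence the distant terms have total modulus at most $4^m$ times the mean of $F_k$ over $B(0,4\Lambda y)$. This bound tends to $4^mb$.

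For fixed $y$, the remaining terms have bounded total modulus by (6) and (7). So the $F_k$ are locally uniformly bounded on $\mathbf C^m$. By Montel's theorem and uniqueness of analytic continuation, $F_k(z)\to b$ for every $z\in\mathbf C^m$.

*Step 4: isolating the narrowest kernel.* Fix $u_0\in U$. For small $d\in(0,1)$, the only atom of $\pi$ in $\bar B(0,d)\times[1,1+d]$ is $(0,1)$. Call $y$ *good* if no atom with $h\le2$ has its center within distance $d$ of any point $y(u_0-u)$ with $u\in U\setminus\{u_0\}$. For $Y\ge1$, at most $CY$ atoms can exclude a value $y\in[0,Y]$, and each excludes a set of length at most $Cd$. We can thus fix $d$ so that arbitrarily large good $y$ exist.

Fix a good $y\ge1$, put $z=yu_0+\mathrm iye_1$, and let $k\to\infty$. The terms converging to the atom $(0,1)$ contribute, in the limit, a positive integer multiple of $K(z)$, where $|K(z)|=c_Ke^{\Phi_0y^{2m}}$. For large $k$, every other non-distant term has $h_j\ge1+d$ or $\operatorname{dist}(x_j,y(u_0-U))\ge d$. By (4)–(6), its modulus is at most

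$$c_Kh_j^{-m}\exp\big(\Phi_0y^{2m}-cy^{2m-2}+o(1)\big),$$

uniformly over these terms, with $c$ independent of $y$. Summing with (7), we obtain

$$b=\lim_k|F_k(z)|\ge e^{\Phi_0y^{2m}}\big(c_K-Cy^me^{-cy^{2m-2}}\big)-4^mb .$$

This is false for large good $y$. □

Theorems 1 and 3 give the main lower bound, which requires no smoothness of $f$.

**Theorem 4:** If $m\ge5$, then $n^{4/m}\mathcal E_n(f)\to\infty$ in probability for every density $f$.

**Proof:** Fix $\delta>0$, and choose $R_0$ with $P(|s_1|>R_0)\le\delta$. Let $A$ be any number so large that $P(f(s_1)>A)\le\delta$. Take $R,\varepsilon$ from Theorem 3 and put $r_n=Rn^{-1/m}$. Call $i$ *regular* if

1. $|s_i|\le R_0$ and $f(s_i)\le A$;
2. $n\int_{B(s_i,r_n)}(f-f(s_i))^2\le\varepsilon/4$;
3. $B(s_i,2r_n)$ contains at most $M$ instances.

By the Lebesgue differentiation theorem, condition 2 fails with probability tending to zero. Also, given $s_i$, the expected number of other instances in $B(s_i,2r_n)$ tends to $|B(0,2R)|f(s_i)$ almost surely. We can therefore fix $M$ so that each index is irregular with probability at most $4\delta$ for large $n$. With probability at least $1-8\delta$, at least $n/2$ indices are then regular. On this event, consider any $\mathbf h$.

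Suppose that at least $n/4$ regular indices have $h_i\le An^{-1/m}$. For each of them, $x\mapsto\hat f_{\mathbf h}(s_i+n^{-1/m}x)$ is a kernel sum with bandwidths $n^{1/m}h_j$. Theorem 3 with $b=f(s_i)$, together with condition 2, gives

$$n\int_{B(s_i,r_n)}(\hat f_{\mathbf h}-f)^2\ge\varepsilon/4 .$$

No point lies in more than $M$ of these balls, so $\|\hat f_{\mathbf h}-f\|^2\ge\varepsilon/(16M)$.

Otherwise, at least $n/4$ regular indices have $h_i>An^{-1/m}$. For large $n$, (2) gives

$$\|\phi\|\,\|\hat f_{\mathbf h}-f\|\ge c(1+R_0)^{-m-2}A^2n^{-2/m}-Z_n,$$

where $c$ depends only on $m$. Since $n^{2/m}Z_n\to0$ in probability, and $A$ can be arbitrarily large for fixed $\delta$, the theorem follows. □

The second obstruction arises where $f$ has a valley. The sample leaves holes there, and kernels centered outside a hole cannot reproduce the shape of $f$ inside it.

**Theorem 5:** Let $m\ge1$, and let $f$ be a bounded density with $f(x)=x_1^2$ for $|x|\le1/2$. Then $E\,\mathcal E_n(f)\ge cn^{-5/(m+2)}$ for large $n$.

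**Proof:** We claim that, for all $h>0$, $x\ne0$ and $|x'-x|\le|x|/2$,

$$K_h(x')\le2K_h(x)+C|x'-x|^3|x|^{-m-3}.\tag{8}$$

By scaling, let $|x|=1$. If $K_h(x')>2K_h(x)$, then $2h^{2m}\log2<1-|x'|^{2m}\le2m|x'-x|$. In that case

$$K_h(x')\le c_Kh^{-m}e^{-(2h)^{-2m}/2}\le Ch^{6m}\le C|x'-x|^3,$$

which proves (8).

Put $r=n^{-1/(m+2)}$, and take $z$ with $z_1=0$ and $|z|\le1/4$. We have $f(s)\le C|s-z|^2$ for all $s$. Hence $P(s_1\in B(z,r))\le C/n$, and

$$V_z=\frac1n\sum_{i:\,|s_i-z|\ge r}|s_i-z|^{-m-3}\qquad\text{satisfies}\qquad EV_z\le C/r .$$

So there are constants $p>0$ and $C_1$ such that, with probability at least $p$, the ball $B(z,r)$ contains no instance and $V_z\le C_1/r$. On this event, (8) gives

$$\hat f_{\mathbf h}(x')\le2\hat f_{\mathbf h}(x)+C_2\kappa^3r^2$$

for all $\mathbf h$, all $\kappa\le1/5$ and all $x,x'\in B(z,\kappa r)$.

Take $x\in B(z,\kappa r/8)$ and $x'=x+\frac58\kappa re_1$. Then $f(x')-2f(x)\ge\frac7{32}\kappa^2r^2$. For a small fixed $\kappa$, the error $g=\hat f_{\mathbf h}-f$ thus satisfies $2g(x)-g(x')\ge\kappa^2r^2/8$. Squaring and integrating over $x$ gives $\int_{B(z,r)}g^2\ge cr^{m+4}$, simultaneously for all $\mathbf h$. There are at least $cr^{1-m}$ disjoint balls of this kind, so $E\,\mathcal E_n(f)\ge cr^5$. □

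We now turn to the construction. Let $f\le A$ be a $C^2$ density, with $A\ge1$, and let $\Omega=\{f>0\}$. A measurable function $\ell:\Omega\to(0,1]$ is a *scale function with constant $A$* if, for every $x\in\Omega$,

1. $B(x,\ell(x))\subset\Omega$, and on this ball both $f/f(x)$ and $\ell/\ell(x)$ lie in $[1/A,A]$;
2. $|\partial^\alpha f(x)|\le Af(x)\ell(x)^{-|\alpha|}$ for $|\alpha|\le2$.

Most instances will receive a bandwidth only slightly larger than the local spacing of the sample. At each larger scale, a small fraction of the instances will be adjusted to cancel the noise at that scale. The adjustment solves moment equations by a Brouwer argument, a device familiar from the construction of spherical designs [12].

**Theorem 6:** Let $m\ge1$, let $f$ have a scale function $\ell$ with constant $A$, and let $0<\gamma<\min(1,4/m)$. Put $J_\gamma=\int_\Omega f^{2-\gamma}\ell^{-m\gamma}$. Then, for every $\varepsilon\in(0,1)$,

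$$E\,\mathcal E_n(f)\le C(1+J_\gamma)\,n^{-\gamma+\varepsilon},$$

where $C$ depends only on $m,A,\gamma,\varepsilon$.

**Proof:** Since $\mathcal E_n(f)\le A$, we may assume that $n$ is large. Put $N=n^\varepsilon$ and $\eta=N^{-1/(m+4)}$. Fix an integer $D\ge2(m+4)/\varepsilon$, so that $\eta^D\le n^{-2}$.

*Step 1: preliminary bandwidths.* Partition $\Omega$ into the maximal half-open dyadic cubes $W\subset\Omega$ with $3\operatorname{diam}W\le\inf_W\ell$. Let $\ell_W$ be the side of $W$, and let $f_W$ be the value of $f$ at its center. By condition 1, $\ell\asymp\ell_W$ and $f\asymp f_W$ on the concentric double $2W$. The doubles therefore have bounded overlap.

As in Whitney's construction [9], there is a smooth partition of unity $(\chi_W)$ on $\Omega$, with $\chi_W\ge0$ supported in the interior of $2W$ and $|\partial^\alpha\chi_W|\le C_\alpha\ell_W^{-|\alpha|}$. Define

$$\rho_W=\Big(\frac N{nf_W}\Big)^{1/m},\qquad\theta_W=\frac{\rho_W}{\ell_W},\qquad\rho=\sum_W\chi_W\rho_W .$$

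On $2W$ we have $\rho\asymp\rho_W$ and $|\partial^\alpha\rho|\le C_\alpha\rho_W\ell_W^{-|\alpha|}$. Moreover,

$$S:=\sum_Wf_W^2\,|W|\,\theta_W^{m\gamma}\le C(N/n)^\gamma J_\gamma.\tag{9}$$

Let $t_1,\dots,t_n$ be independent exponential variables of rate $m/2$, independent of the sample. Write

$$\psi(s,t)=K_{\rho(s)e^t}(\cdot-s)\in L^2,\qquad\bar f=E\psi(s_1,t_1).$$

The final bandwidths will be $h_i=\rho(s_i)e^{t_i'}$, where $t_i'$ is a small perturbation of $t_i$.

*Step 2: the bias.* Let $g\in C_c^\infty$, $t\ge0$ and $\lambda=e^t\theta_W$. We claim that

$$\Big|\int\chi_W(s)f(s)\big[K_{\rho(s)e^t}*g(s)-g(s)\big]ds\Big|\le C\min(1,\lambda^2)f_W\int_{2W}\mathcal Mg.\tag{10}$$

This is immediate for $\lambda\ge1$. For $\lambda<1$, rescale space so that $\ell_W=1$. Put $a=\chi_Wf/f_W$ and $w=\rho/\rho_W$. Then $a$ has bounded $C^2$ norm, and $w$ has bounded derivatives of each order on $2W$. With $\Psi(v)=\int a(s)g(s+w(s)v)\,ds$, the integral in (10) equals

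$$\frac{f_W}2\int K(z)\big[\Psi(\lambda z)+\Psi(-\lambda z)-2\Psi(0)\big]dz .$$

For $|v|\le c$, the map $s\mapsto s+w(s)v$ is a diffeomorphism from the interior of $2W$ onto a subset of $3W$. Changing variables gives $\Psi(v)=\int_{3W}a_v(x)g(x)\,dx$, where $a_v(x)$ has bounded second derivatives in $v$. The region $|\lambda z|\le c$ therefore contributes at most $C\lambda^2f_W\int_{3W}|g|\le C\lambda^2f_W\int_{2W}\mathcal Mg$. On the complementary region, $K(z)\le C\lambda^2|z|^2K(z)\le C\lambda^2K_2(z)$, which gives the same bound. This proves (10).

Since $m\gamma/2<2$, we have $\min(1,\lambda^2)\le\lambda^{m\gamma/2}$. Since $\gamma<1$, we have $Ee^{m\gamma t_1/2}<\infty$. Average (10) over $t$ and sum over $W$. The Cauchy–Schwarz inequality, bounded overlap and the maximal inequality give $|\int(\bar f-f)g|\le CS^{1/2}\|g\|$. Thus

$$\|\bar f-f\|^2\le CS.\tag{11}$$

*Step 3: separating the scales.* Let $j_W$ be the largest integer $j\ge0$ with $\rho_We^{j\eta}\le\ell_W$, and let $j_W=0$ if there is none. Write $\vee$ for the maximum. For $s\in W$ we have the telescoping identity

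$$\psi=\psi^++\sum_{0\le j<j_W}\psi_j,$$

where

$$\psi^+(s,t)=\psi(s,t\vee j_W\eta),\qquad\psi_j(s,t)=\psi(s,t\vee j\eta)-\psi(s,t\vee(j+1)\eta).$$

If $t$ moves inside $(j\eta,(j+1)\eta)$ with $j<j_W$, then only the summand $\psi_j$ changes. The scales can therefore be adjusted separately.

The kernel $\psi^+$ has bandwidth at least $c\max(\rho_W,\ell_W)$. Hence

$$E\Big\|\frac1n\sum_i\psi^+(s_i,t_i)-E\psi^+\Big\|^2\le\frac CN\sum_Wf_W^2|W|\min(1,\theta_W^m)\le CS.\tag{12}$$

For $j<j_W$, put $h=\rho_We^{j\eta}\le\ell_W$ and divide $W$ into equal dyadic cubes $Q$ with side in $(\eta h/2,\eta h]$. We call each pair $(j,Q)$ a *cell*. In a cell, let $y\in[0,1]^m$ be the affine coordinate of $s\in Q$, and let $u$ be $j+1-t/\eta$ truncated to $[0,1]$. Then

$$\psi_j(s,t)=F(y,u):=\psi(s,(j+1-u)\eta)-\psi(s,(j+1)\eta).$$

In units of $h$, these two kernels have bandwidths $\asymp1$. The derivatives of order $l\ge1$ of their centers and bandwidths with respect to $(y,u)$ are $O(\eta^l)$. By the chain rule, the derivatives of $F$ of order $D$ have $L^2$ norm at most $C\eta^Dh^{-m/2}\le Cn^{-3/2}$.

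Let $\mathbf p(y,u)$ be the vector of all monomials $y^\alpha u^l$ with $l\ge1$ and $|\alpha|+l<D$. Since $F(y,0)=0$, Taylor's theorem gives a nonrandom linear map $T$ into $L^2$, depending on the cell, such that

$$\|F(y,u)-T\mathbf p(y,u)\|\le Cn^{-3/2}\qquad\text{on }[0,1]^{m+1}.\tag{13}$$

*Step 4: exact cancellation in each cell.* Let $(y_i,u_i)$ be the coordinates of $(s_i,t_i)$ for $s_i\in Q$. Call $i$ *active* in the cell if $s_i\in Q$ and $0<u_i<1$. Each index is active in at most one cell. Let $\mu$ be the expected number of instances in $Q$, and $\nu$ the expected number of active ones. Then

$$\mu\asymp\eta^{-4}e^{mj\eta},\qquad\nu\asymp\mu\,\eta\,e^{-mj\eta/2},\qquad\text{so}\qquad\sqrt\mu\asymp\eta\nu.\tag{14}$$

The last relation is the reason for choosing the rate $m/2$: the active instances far outnumber the fluctuations that they must cancel.

Put $\mathbf q=\partial_u\mathbf p$ and $\mathbf q_i=\mathbf q(y_i,u_i)$. Define

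$$G=\frac1\nu\sum_{i\text{ active}}u_i(1-u_i)\mathbf q_i\mathbf q_i^{\mathsf T},\qquad \mathbf P=\sum_{s_i\in Q}\mathbf p(y_i,u_i),\qquad\mathbf e=\frac{E\mathbf P-\mathbf P}\nu .$$

The components of $\mathbf q$ are linearly independent polynomials. Given that $i$ is active, $(y_i,u_i)$ has density $\asymp1$ on the unit cube. Hence $EG\succeq2c_0I$ for a constant $c_0>0$.

The number of active indices and the entries of $\nu G$ and $\mathbf P$ are sums of independent bounded variables with total variance at most $C\mu$. By Bernstein's inequality, each is within $C\sqrt\mu\log n$ of its mean, except with probability at most $n^{-4}$. By (14), this deviation is at most $C\nu\eta\log n=o(\nu)$.

At most $C\eta^{-1}\log n\le n$ values of $j$ occur. For each $j$, the cubes $Q$ are disjoint and have $\mu\ge1$, so there are at most $n$ of them. Thus, outside an event of probability at most $C/n^2$, every cell satisfies

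$$\#\{\text{active indices}\}\le2\nu,\qquad G\succeq c_0I,\qquad|\mathbf e|\le C\eta\log n .$$

Assume that these inequalities hold. For a small vector $\xi$ and an active index $i$, put

$$u_i(\xi)=u_i+u_i(1-u_i)\,\xi\cdot\mathbf q_i .$$

This lies in $(0,1)$ when $|\xi|$ is below a fixed constant. Taylor's theorem gives

$$\frac1\nu\sum_{i\text{ active}}\big[\mathbf p(y_i,u_i(\xi))-\mathbf p(y_i,u_i)\big]=G\xi+\mathbf r(\xi),\qquad|\mathbf r(\xi)|\le C|\xi|^2 .$$

For a small constant $r_0$ and all large $n$, the continuous map $\xi\mapsto G^{-1}(\mathbf e-\mathbf r(\xi))$ sends the ball $|\xi|\le r_0$ into itself. By Brouwer's theorem it has a fixed point $\xi$. Replacing each active $u_i$ by $u_i(\xi)$ makes the sum $\mathbf P$ exactly equal to its original mean $E\mathbf P$.

Make this replacement in every cell, and let $t_i'$ be the resulting values. Each moved $t_i$ stays in its interval $(j\eta,(j+1)\eta)$. So the replacement affects neither $\psi^+$ nor the coordinates in any other cell.

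*Step 5: the total error.* In each cell the polynomial terms now cancel, and (13) gives

$$\Big\|\frac1n\sum_{s_i\in Q}\psi_j(s_i,t_i')-E\big[1_Q(s_1)\psi_j(s_1,t_1)\big]\Big\|\le Cn^{-3/2}\,\frac{\#\{i:s_i\in Q\}+\mu}n .$$

The sum of these bounds over all cells is at most $Cn^{-1/2}$. Combine this with (11) and (12), and use $\mathcal E_n(f)\le A$ on the exceptional event. We obtain $E\,\mathcal E_n(f)\le CS+C/n$, and (9) completes the proof. □

## III. Convergence Rate Results

This section converts Theorem 6 into rates for bandwidths computed from the data alone. Let $\beta>2$ and $r=\lceil\beta\rceil-1$. The class $\mathcal H(\beta,L)$ consists of the densities on $\mathbf R^m$ that vanish outside the unit ball, have all derivatives of order at most $r$ bounded by $L$, and have derivatives of order $r$ that are $(\beta-r)$-Hölder with constant $L$.

No condition is placed on the zeros of these densities. We control the zeros with a scale function in the manner of Fefferman and Phong [13]. The integrability estimate is related to the higher order Glaeser inequalities of [14].

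**Theorem 7:** Let $0<\gamma<\min\{2\beta/(\beta+m),\,5/(m+2)\}$. Every $f\in\mathcal H(\beta,L)$ has a scale function for which both $A$ and $J_\gamma$ are bounded in terms of $m,\beta,L,\gamma$.

**Proof:** For $x\in\Omega$, define

$$\ell_0(x)=\min\Big\{f(x)^{1/\beta},\ \min_{2\le|\alpha|\le r}\big(f(x)/|\partial^\alpha f(x)|\big)^{1/|\alpha|}\Big\}.$$

Then $\ell_0\le C$ and $\ell_0^\beta\le f\le C\ell_0^2$.

Consider $g(y)=f(x+\ell_0(x)y)/f(x)$. Its derivatives of orders $2,\dots,r$ at $0$ are bounded by $1$, and those of order $r$ have Hölder constant at most $L$. Hence $|g(y)-1-\nabla g(0)\cdot y|\le C$ on the unit ball. Since $g\ge0$, this forces $|\nabla g(0)|\le C$. Therefore

$$|\partial^\alpha f|\le Cf(x)\ell_0(x)^{-|\alpha|}\quad\text{on }B(x,\ell_0(x)),\qquad|\alpha|\le r.\tag{15}$$

For a small $c_1$ and $|x'-x|\le c_1\ell_0(x)$, it follows that $f(x')/f(x)\in[1/2,2]$ and $\ell_0(x')\ge c\,\ell_0(x)$. If $\ell_0(x')\ge\ell_0(x)$, the roles of $x$ and $x'$ can be exchanged, so $\ell_0(x')\asymp\ell_0(x)$. Thus $\ell=c_1\ell_0$ is a scale function when $c_1$ is small enough.

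For integer powers $t,\lambda$ of two, put $X_{t,\lambda}=\{t\le f<2t,\ \lambda\le\ell_0<2\lambda\}$. This set is empty unless $\lambda\le C$ and $\lambda^\beta/2\le t\le C\lambda^2$. We claim that

$$|X_{t,\lambda}|\le C(\lambda^\beta/t)^{1/(\beta-2)}.\tag{16}$$

If $t\le(2\lambda)^\beta$, this follows from the bounded support. Otherwise, at each $x\in X_{t,\lambda}$ the minimum defining $\ell_0$ is attained by a derivative $\partial^\alpha f$ of some order $k\in[2,r]$. Fix such an $\alpha$, write $\partial^\alpha f=\partial_jH$ with $H$ a derivative of order $k-1$, and put $a=t/(2\lambda)^k$. By (15), the points in question satisfy

$$|\partial_jH|\ge a,\qquad|H|\le Ca\lambda.\tag{17}$$

In particular, $a\le L$ if any such point exists.

Divide any chord of the unit ball parallel to $e_j$ into at most $Ca^{-1/(\beta-k)}$ intervals, on each of which $\partial_jH$ is within $a/4$ of a Taylor polynomial $P$ of degree at most $r-k$. In each interval, the set $\{|P|\ge3a/4\}$ contains all points satisfying (17) and has at most $2r$ components. On a component we have $|\partial_jH|\ge a/2$. So $H$ is monotone there, and the condition $|H|\le Ca\lambda$ holds on a set of length at most $C\lambda$. By Fubini's theorem, the set (17) has measure at most

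$$C\lambda a^{-1/(\beta-k)}\le C(\lambda^\beta/t)^{1/(\beta-k)}\le C(\lambda^\beta/t)^{1/(\beta-2)}.$$

Summing over $\alpha$ proves (16).

The set $X_{t,\lambda}$ thus contributes at most $Ct^{2-\gamma}\lambda^{-m\gamma}(\lambda^\beta/t)^{1/(\beta-2)}$ to $J_\gamma$. For fixed $\lambda$ this is a power of $t$, so it is largest at an end of the range of $t$. Consequently,

$$J_\gamma\le C\sum_{\lambda\le C}(1+|\log\lambda|)\big(\lambda^{2\beta-(\beta+m)\gamma}+\lambda^{5-(m+2)\gamma}\big).$$

Both exponents are positive, so the sum over dyadic $\lambda$ converges. □

We use two classical facts [15, 16]. First, a fixed-bandwidth estimator $\tilde f$ with a compactly supported signed kernel of order $r$ and bandwidth $n^{-1/(2\beta+m)}$ has IMSE $O(n^{-2\beta/(2\beta+m)})$. This holds uniformly on $\mathcal H(\beta,L)$, and also for each Schwartz density. Second, when $L$ is large enough, every estimator has worst-case IMSE at least $cn^{-2\beta/(2\beta+m)}$ on $\mathcal H(\beta,L)$.

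A *rule* $\hat{\mathbf h}$ is a measurable map from samples to $(0,\infty)^n$.

**Theorem 8:** (a) Let $m\ge1$ and $\beta>2$, and let $L$ be large enough in terms of $m$ and $\beta$. Then

$$\inf_{\hat{\mathbf h}}\ \sup_{f\in\mathcal H(\beta,L)}E\|\hat f_{\hat{\mathbf h}}-f\|^2=n^{-\gamma^*+o(1)},\qquad\gamma^*=\min\Big\{\frac{2\beta}{2\beta+m},\ \frac5{m+2},\ \frac4m\Big\}.$$

(b) For every $\varepsilon>0$, there is one rule whose IMSE is $O(n^{-\min(1,4/m)+\varepsilon})$ for every finite mixture of nondegenerate Gaussian densities.

**Proof:** Enumerate the positive rational vectors. Let $\hat{\mathbf h}$ be the first one for which $\|\hat f_{\mathbf h}-\tilde f\|$ is within $1/n$ of its infimum. This is a rule, and the triangle inequality gives

$$\|\hat f_{\hat{\mathbf h}}-f\|\le\mathcal E_n(f)^{1/2}+2\|\tilde f-f\|+1/n.\tag{18}$$

(a) Theorems 6 and 7 apply to every $\gamma\in(0,\gamma^*)$, so (18) gives the upper bound. In the lower bound, the first exponent is classical. The second follows from Theorem 5, since for large $L$ the class contains a smooth density equal to $x_1^2$ on $B(0,1/2)$. The third matters only if $m\ge5$, and then it follows from Theorem 4.

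(b) A Gaussian mixture satisfies $|\partial^\alpha f(x)|\le C(1+|x|)^{|\alpha|}f(x)$ for $|\alpha|\le2$. Hence $\ell(x)=1/(1+|x|)$ is a scale function, and $J_\gamma<\infty$ for all $\gamma\in(0,1)$. Choose $\beta$ with $2\beta/(2\beta+m)\ge1-\varepsilon$, and apply Theorem 6 and (18). □

Table 1: IMSE exponents. An entry $c$ means that the rate $n^{-c+\varepsilon}$ is attainable for every $\varepsilon>0$.

| Dimension $m$ | 3 | 4 | 5 | 6 | 7 | 8 | 10 |
|---|---|---|---|---|---|---|---|
| One common bandwidth (classical) | 4/7 | 1/2 | 4/9 | 2/5 | 4/11 | 1/3 | 2/7 |
| Best rule, worst case on $\mathcal H(\beta,L)$ as $\beta\to\infty$ | 1 | 5/6 | 5/7 | 5/8 | 5/9 | 1/2 | 2/5 |
| Proposed rule, Gaussian mixtures | 1 | 1 | 4/5 | 2/3 | 4/7 | 1/2 | 2/5 |

If $m\le5$ and $\beta>\max(m,2)$, then $\gamma^*>2/3$, so the proposed rule has IMSE $o(n^{-2/3})$ uniformly on $\mathcal H(\beta,L)$. If $m\ge6$, Theorem 4 shows that $n^{2/3}\cdot\mathrm{IMSE}\to\infty$ for every rule and every density. For $m\ge5$, no density admits a larger exponent than the one in the last row. For four-dimensional Gaussian mixtures, the setting of the experiment in [1], the rate is nearly parametric.

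## IV. Conclusion

This article determines the best IMSE exponents of the SRKDE when its bandwidths are unrestricted. Joint tuning improves on a common bandwidth in every dimension, while the kernel stays positive, the weights stay equal and the centers stay at the data. It makes the rate $n^{-2/3}$ attainable globally exactly when $m\le5$. The lower bounds concern the error over the whole space, so they are compatible with the pointwise theorem of [1] and with the local rates of [5].

Two questions remain. The upper and lower bounds agree in the exponent, but the subpolynomial factor between them is not identified. Also, the proposed rule is defined by a nonconvex minimization, and we have not shown that its accuracy can be reached within the $O(n\log n)$ construction time of the original SRKDE.
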